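# Existence and strength of auxiliary variables in causal inference for time series data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional independence assumption in policy evaluation can be tested with an auxiliary variable that is independent of the policy choice given the controls and a potential outcome. For time series, this property has been assumed at every horizon. We ask at how many horizons it can hold while leaving the test something to detect. For absolutely regular data and a policy with an idiosyncratic shock, the answer is finitely many. The usual assumption therefore implies the null hypothesis, however confounded the policy is. For any finite set of horizons in a Markov state space model, we determine the largest possible departure from the null, up to a factor proportional to the number of horizons. For consecutive horizons this gives the exact exponential rate, which is attained by Gaussian ARMA outcomes with a probit policy. Under reversible dynamics, the usable number of horizons grows only as the square root of the relaxation time. In a fixed Gaussian vector autoregression, the departure decays faster than exponentially, although it need not vanish.

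**KEYWORDS**
auxiliary variable, causal inference, Faber polynomial, moment test, state space model

## 1 | INTRODUCTION

Dynamic effects of economic policies are often estimated by weighting with a policy propensity score, following Angrist and Kuersteiner (2011) and Angrist, Jordà, and Kuersteiner (2018). The method rests on conditional independence (CI): given the controls, the policy choice must be independent of the potential outcomes.

Cai, Fang, Lin, and Tang (2024) proposed to test CI with an auxiliary variable. At each horizon, this variable is assumed to be independent of the policy choice given the controls and the potential outcome at that horizon. CI then implies that it does not help to predict the policy, which can be checked by a kernel test. Their Remark 1 notes that such variables may be hard to find, and conjectures that the power depends on which one is chosen.

In this paper, we ask how much the *best* auxiliary variable can reveal when it has to serve several horizons. We obtain three answers. First, under mixing and overlap, a variable that serves infinitely many horizons reveals nothing, because the alternative hypothesis is empty. Second, for finitely many horizons, the largest departure from the null is governed by an extremal problem for polynomials. This identifies a critical number of horizons of order $\log N$, where $N$ is the sample size. Third, in a fixed Gaussian vector autoregression (VAR), the departure is smaller still.

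Auxiliary variables come from the literature on missing data, where they are called shadow variables; see D'Haultfœuille (2010) and Zhao and Shao (2015). Breunig (2019) and Fang, Tang, Cai, and Lin (2020) used them for testing with independent data. Two papers are close in spirit to ours. D'Haultfœuille (2010) showed that the exclusion restriction has testable implications. Bücker (2026) studied inference when the relevance of a shadow variable vanishes, and argued that a characteristic used by an optimizing selector cannot be excluded. These works impose the restriction for a single outcome at a time. To our knowledge, the joint effect of restrictions at different horizons has not been studied.

Our tools come from elsewhere. Bounding a combination of powers of an operator by an extremal polynomial is familiar from graph theory (Chung, Faber, & Manteuffel, 1994) and from iterative linear solvers (Beckermann & Crouzeix, 2013). The duality step in our lower bound parallels the worst-case analysis of such solvers for normal matrices (Greenbaum & Gurvits, 1994). What we add is the reduction of conditional independence restrictions to such a problem, and models in which the restrictions hold exactly and the resulting rate is attained.

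Section 2 gives the framework and the results. Section 3 evaluates the bounds in two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 | HORIZON BOUNDS

### 2.1 | Framework

We observe a strictly stationary process $(Y_t,M_t,B_t,A_t)$. Here $Y_t$ is the outcome, $M_t$ is a vector of controls, $B_t\in\{b_0,\dots,b_J\}$ is the policy choice, and $A_t$ is the auxiliary variable. The potential outcome $Y_{t,\nu}(b)$ equals $Y_{t+\nu}$ on the event $\{B_t=b\}$. All variables take values in standard Borel spaces.

Fix a date $t$ and one policy $b$, and write $(A,B,M)=(A_t,B_t,M_t)$ and $\mathcal Y_\nu=Y_{t,\nu}(b)$.

**Definition 1.** The horizon $\nu$ is *valid* if $A\perp\!\!\!\perp B\mid(\mathcal Y_\nu,M)$.

Assumption 2 of Cai et al. (2024) says that all horizons $\nu\ge0$ are valid for all $b$. Their null hypothesis is
$$\mathcal H_0:\ E(B\mid M,A)=E(B\mid M).$$
We measure the signal available to the test by
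$$\Delta=\max_{0\le j\le J}E\big|P(B=b_j\mid M,A)-P(B=b_j\mid M)\big|.$$
Thus $\Delta=0$ if and only if $A\perp\!\!\!\perp B\mid M$. This implies $\mathcal H_0$, and for a binary policy it is equivalent to $\mathcal H_0$. It also implies the null hypothesis of their test based on the propensity score.

### 2.2 | Infinitely many horizons

**Assumption 1.** The process $(Y_t,M_t,B_t,A_t)$ is absolutely regular; that is, its mixing coefficients satisfy $\beta(\nu)\to0$.

**Assumption 2.** $P(B=b\mid M,\mathcal Y_0,\mathcal Y_1,\dots)>0$ almost surely.

Assumption 1 follows from assumption 3(i) of Cai et al. (2024) when a lagged outcome is among the controls. Assumption 2 holds when the policy rule contains an independent logit or probit shock. It allows the rule to depend on unobserved confounders in any other way.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that infinitely many horizons are valid. Then $\Delta=0$.*

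CI is not assumed here. Under Assumptions 1 and 2, the maintained condition on the auxiliary variable already implies $\mathcal H_0$. A failure of $\mathcal H_0$ then refutes that condition, whether or not CI holds.

**Remark 1.** No mixing condition is placed on the counterfactual outcomes, but Assumption 2 cannot be dropped. If the observed outcomes lie in $[0,1]$, set $\mathcal Y_\nu=2+j$ on $\{B=b_j\}$ for each $b_j\ne b$. Then $B$ is a function of $\mathcal Y_\nu$, so every horizon is valid for every $A$.

### 2.3 | Finitely many horizons

One may instead require validity only at the horizons for which effects are reported. To study this case, we describe the dynamics by a rate $\rho\in(0,1)$ and a shape.

**Definition 2.** A *shape* is a compact convex subset $S$ of the closed unit disc that contains $[0,1]$ and is closed under multiplication and complex conjugation.

Examples are $[-1,1]$ and the regions
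$$S_\gamma=\{z:\ |1-z|\cos\gamma\le1-|z|\},\qquad 0\le\gamma\le\pi/2 .$$
They increase from $S_0=[0,1]$ to the disc $S_{\pi/2}$, and a larger $\gamma$ allows more persistent cycles. They are closed under multiplication because $|1-zz'|\le|1-z|+|z||1-z'|$.

**Assumption 3.** There are an integer $L\ge0$, states $X_L,X_{L+1},\dots$, and a Markov kernel $T$ with invariant probability $\pi$, such that:

(i) For $\nu\ge L$, $\mathcal Y_\nu=\psi(X_\nu,M)$ for a fixed function $\psi$. The law of $X_{\nu+1}$ given $(A,B,M,X_L,\dots,X_\nu)$ is $T(X_\nu,\cdot)$.

(ii) The law of $X_L$ given $M$ has a density $w_M$ with respect to $\pi$, and $E\int w_M^2\,d\pi\le D$.

(iii) The restriction $T_0$ of $T$ to the mean-zero functions in $L^2(\pi)$ satisfies $\|q(T_0/\rho)\|\le C\max_S|q|$ for every complex polynomial $q$.

Part (i) says that after the intervention the economy follows a fixed law of motion, driven by new shocks. The state may be latent, and the law of motion may include later policy reactions. The delay $L$ in part (ii) allows the controls to contain components of the current state.

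Part (iii) holds in each of the following cases.

- $T_0$ has spectral radius below $\rho$, and $S$ is the disc. Cauchy's integral formula gives a finite $C$.
- $T_0$ is normal with spectrum in $\rho S$. Then $C=1$. This covers reversible chains, with $S=[-1,1]$.
- The numerical range of $T_0$ lies in $\rho S$. Then $C=1+\sqrt2$ works, by Crouzeix and Palencia (2017).

For a nonempty finite set $\mathcal V\subset\{0,1,\dots\}$, define
$$\mathcal E(\mathcal V)=\min\Big\{\max_S|Q|:\ Q(z)=\sum_{\nu\in\mathcal V}q_\nu z^\nu,\ q_\nu\in\mathbb R,\ Q(\rho^{-2})=1\Big\}\in(0,1].$$
Let $\Phi$ map the exterior of $S$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put
$$R=|\Phi(\rho^{-2})|>1 .$$

**Theorem 2.** *Fix a shape $S$, a rate $\rho$ and a set $\mathcal V$ as above.*

*(1) If Assumption 3 holds and the horizons $L+\nu$, $\nu\in\mathcal V$, are valid, then*
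$$\Delta\le C^2D\,|\mathcal V|\,\mathcal E(\mathcal V).$$

*(2) There is a model with a Gaussian ARMA outcome, a Gaussian auxiliary variable and a confounded binary probit policy that satisfies Assumptions 1–3 with $L=0$ and $C=D=1$. In this model every horizon in $\mathcal V$ is valid for both policies, and*
$$\Delta\ge\mathcal E(\mathcal V)/13 .$$

*(3) For $\mathcal V=\{0,\dots,H\}$, one has $R^{-H}\le\mathcal E(\mathcal V)\le3R^{-H}$.*

Hence the largest signal compatible with $H+1$ consecutive valid horizons is $R^{-H+O(\log H)}$. The upper bound covers auxiliary variables and states of any dimension, and arbitrary policy rules.

**Remark 2.** A data processing argument based on maximal correlation (Witsenhausen, 1975) uses only the last horizon and leads to the rate $\rho^{2H}$. This is the right rate for the disc, where $R=\rho^{-2}$. For every other shape, Schwarz's lemma gives $R>\rho^{-2}$. For $S=[-1,1]$,
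$$R=\rho^{-2}+\sqrt{\rho^{-4}-1},\qquad \log R\sim2\sqrt{1-\rho}\quad(\rho\to1).$$
For $0<\gamma<\pi/2$, the exterior of $S_\gamma$ has a corner of angle $2(\pi-\gamma)$ at $1$, formed by two analytic arcs. A conformal map of the disc behaves like the power $a$ at a corner of angle $\pi a$ of this kind (Pommerenke, 1992, theorem 3.9). Therefore
$$\log R\asymp(1-\rho)^{\pi/\{2(\pi-\gamma)\}}\quad(\rho\to1).$$
The signal thus decays over a time scale between $(1-\rho)^{-1/2}$ and the relaxation time $(1-\rho)^{-1}$. Unless the economy has persistent cycles, it disappears while the outcome may still be highly predictable.

**Corollary 1.** *Consider a sequence of models indexed by the sample size $N$. Suppose that Assumption 3 holds with fixed $S,\rho,C,D$, that $J$ is fixed, and that the horizons $L,\dots,L+H_N$ are valid. Let $H_N^*=\log N/(2\log R)$ and $\epsilon>0$.*

*(1) If $H_N\le(1-\epsilon)H_N^*$, then in the models of Theorem 2(2), $\sqrt N\Delta\to\infty$ and*
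$$N^{-1/2}\sum_{t=1}^N\operatorname{sign}(A_t)(B_t-1/2)\to\infty\quad\text{in probability}.$$

*(2) If $H_N\ge(1+\epsilon)H_N^*$, then $\sqrt N\Delta\to0$.*

*(3) If $H_N\ge(2+\epsilon)H_N^*$, there are stationary processes that satisfy $\mathcal H_0$, have no larger mixing coefficients than the data, and coincide with the data on all $N$ dates with probability tending to one.*

So alternatives at distance $N^{-1/2}$ cease to exist at about $H_N^*$ horizons. Beyond twice that number, no test distinguishes the data from a process satisfying the null.

### 2.4 | Gaussian autoregressions

The order of the ARMA model in Theorem 2(2) may grow with the number of horizons. We now fix the model. Let $X_{t+1}=FX_t+u_{t+1}$ be a stationary Gaussian VAR in $\mathbb R^d$, where $F$ has spectral radius below one.

**Assumption 4.** $\mathcal Y_\nu=v_0'X_{t+\nu}$ for a fixed vector $v_0$, and $\operatorname{Var}(\mathcal Y_\nu\mid M)>0$ for all $\nu$. The pair $(X_t,M)$ is jointly normal. The innovations after date $t$ are independent of $(X_t,A,B,M)$.

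The leading case is a policy that has no effect but may be confounded. Apart from the last condition, $A$ and $B$ are unrestricted. Put $\Sigma=\operatorname{Var}(X_t)$, $\Omega=\operatorname{Var}(X_t\mid M)$, $v_\nu=(F')^\nu v_0$, and
$$h_\nu=h(v_\nu),\qquad h(v)=\frac{\Omega^{1/2}v}{\{v_0'\Sigma v_0-v'(\Sigma-\Omega)v\}^{1/2}} .$$
Then $\|h_\nu\|^2$ is the share of $\operatorname{Var}(\mathcal Y_\nu\mid M)$ that the current state explains.

**Theorem 3.** *Under Assumption 4, the following statements hold, where $\mathcal V$ is a nonempty finite set of horizons.*

*(1) Suppose that the horizons in $\mathcal V$ are valid, and that the vectors $h_\nu$, $\nu\in\mathcal V$, lie on one line through the origin and have distinct lengths. Then*
$$\Delta\le\frac12\prod_{\nu\in\mathcal V}\|h_\nu\|^2 .$$

*(2) There are $\kappa>0$ and $H_0$, depending only on $F,v_0,\Sigma,\Omega$, such that validity of the horizons $1,\dots,H$ with $H\ge H_0$ implies*
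$$\Delta\le\exp(-\kappa H^{1+1/d}).$$

*(3) Suppose that the vectors $h_\nu$, $\nu\in\mathcal V$, are nonzero and pairwise nonproportional. Then there are a continuous $A$ and a binary $B$, satisfying Assumptions 2 and 4, for which every horizon in $\mathcal V$ is valid and $\Delta>0$.*

For an AR(2) outcome with distinct positive roots and no controls, part (3) applies to every $\mathcal V$. Lemma 1 in the Appendix also gives $\Delta\le\|h_\nu\|^2/2$ at each valid horizon. In this model, therefore, a set of horizons can be valid with $\Delta>0$ if and only if it is finite.

## 3 | NUMERICAL EXAMPLES

**Example 1.** Table 1 reports $\log10/\log R$, the number of additional horizons that divides $R^{-H}$ by ten. The entries follow from the formulas in Remark 2 and from $R=(\rho^{-1}+\sqrt{\rho^{-2}-1})^2$ for $S=[0,1]$.

**TABLE 1** Horizons per tenfold reduction of $R^{-H}$.

| Shape $S$ | $\rho=0.90$ | $\rho=0.95$ | $\rho=0.99$ |
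|---|---|---|---|
| Unit disc | 10.9 | 22.4 | 114.6 |
| $[-1,1]$ | 3.4 | 5.0 | 11.4 |
| $[0,1]$ | 2.5 | 3.6 | 8.1 |

**Example 2.** Let the outcome in Assumption 4 be a monthly AR(1) with coefficient $\lambda$, and let the policy be binary. Then $\|h_\nu\|^2\le\lambda^{2\nu}$, and for $\nu\ge1$ these lengths are either distinct or all zero. If the horizons $1,\dots,H$ are valid, Theorem 3(1) gives
$$\Delta\le|\lambda|^{H(H+1)}/2 .$$
Take $\lambda=0.98$ and $H=24$. The last horizon alone gives $\Delta\le0.19$, whereas all 24 give $\Delta<2.8\times10^{-6}$. The sample period of Angrist and Kuersteiner (2011) has 334 months. For a sample of that length, the coupling in Section A.3 shows that the rejection probability of any test is within $0.001$ of its value under a null process.

## 4 | CONCLUSION

Each horizon at which an auxiliary variable is assumed valid restricts what that variable can reveal. Under mixing and overlap, infinitely many horizons leave no alternative to detect, and finitely many leave a signal whose worst-case exponential rate we have determined. One valid horizon $\nu\ge1$ suffices for CI to imply $\mathcal H_0$. The tests of Cai et al. (2024) can therefore be retained, with their null distributions unchanged, if the auxiliary variable is justified at one stated horizon.

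We have not shown that the exponent in Theorem 3(2) is sharp. We have also not determined the power of arbitrary tests between $H_N^*$ and $2H_N^*$.

## APPENDIX. MATHEMATICAL PROOFS

Let $j$ attain the maximum in the definition of $\Delta$. Throughout, we write
$$\alpha=\operatorname{sign}\{P(B=b_j\mid M,A)-P(B=b_j\mid M)\},\qquad\theta=2I\{B=b_j\}-1,$$
and $c(M)=\operatorname{Cov}(\alpha,\theta\mid M)$. Conditioning on $(M,A)$ gives
$$2\Delta=E\,c(M).\tag{A1}$$
At a valid horizon $\nu$, the variables $\alpha$ and $\theta$ are independent given $(\mathcal Y_\nu,M)$.

### A.1 Proof of Theorem 1

For a valid horizon $\nu$, define
$$\mu_\nu=E(\alpha\mid\mathcal Y_\nu,M)=E(\alpha\mid\mathcal Y_\nu,M,B),\qquad\mu=E(\alpha\mid M,B=b).$$
The second quantity is a function of $M$, well defined by Assumption 2. The event $\{B=b\}$ belongs to both $\sigma(\mathcal Y_\nu,M,B)$ and $\sigma(Y_{t+\nu},M,B)$, and these σ-fields have the same trace on it. Hence
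$$E\big[I\{B=b\}|\mu_\nu-\mu|\big]\le E\big|E(\alpha\mid Y_{t+\nu},M,B)-E(\alpha\mid M,B)\big| .$$

The right side equals $E[\{\alpha-E(\alpha\mid M,B)\}\,s(Y_{t+\nu},M,B)]$ for some function $s$ with $|s|\le1$. This integrand is bounded by 2. It has mean zero under the product of the laws of $(A,B,M)$ and $Y_{t+\nu}$, which is within total variation distance $\beta(\nu)$ of their joint law. The right side is therefore at most $4\beta(\nu)$.

Let $\omega$ be the probability in Assumption 2. Since $\mu_\nu-\mu$ is a function of $(\mathcal Y_\nu,M)$, we obtain
$$E[\omega|\mu_\nu-\mu|]\le4\beta(\nu)\to0$$
along the valid horizons. As $\omega>0$ almost surely and $|\mu_\nu-\mu|\le2$, it follows that $\mu_\nu\to\mu$ in $L^1$. Thus
$$E(\alpha\mid M,B)=E(\mu_\nu\mid M,B)\to\mu\quad\text{in }L^1.$$
So $E(\alpha\mid M,B)$ depends only on $M$. This gives $c(M)=0$, and $\Delta=0$ by (A1). ■

### A.2 Proof of Theorem 2

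*Part (1).* Condition on $M=m$ and relabel the horizons so that $L=0$. Norms and inner products are those of $L^2(\pi)$. Let $K$ be conditional expectation under $\pi$ given $\psi(\cdot,m)$. This is an orthogonal projection. Each of $K$, $T$ and the adjoint $T^*$ fixes the constants and preserves the mean-zero functions.

For $\eta\in\{1,\alpha,\theta,\alpha\theta\}$, put $\bar\eta=E(\eta\mid M=m)$. The signed measure $E(\eta I\{X_0\in\cdot\}\mid M=m)$ has a $\pi$-density bounded in absolute value by $w_m$. Write this density as $\bar\eta+f_\eta$. Then $f_\eta$ has mean zero and $\|f_\eta\|\le\|w_m\|$.

By Assumption 3(i), the corresponding density for $X_\nu$ is $\bar\eta+(T_0^*)^\nu f_\eta$. On the σ-field generated by $\psi(\cdot,m)$, the density is therefore
$$u_\eta=\bar\eta+K(T_0^*)^\nu f_\eta .$$
By the definition of conditional expectation,
$$u_\eta(x)=u_1(x)\,E\{\eta\mid\mathcal Y_\nu=\psi(x,m),M=m\}\quad\text{for }\pi\text{-almost every }x.$$
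At a valid horizon this gives $u_1u_{\alpha\theta}=u_\alpha u_\theta$. Integrating with respect to $\pi$ yields
$$c(m)=\langle G_\nu f_\alpha,f_\theta\rangle-\langle G_\nu f_1,f_{\alpha\theta}\rangle,\qquad G_\nu=T_0^\nu K(T_0^*)^\nu .\tag{A2}$$

Let $Q$ attain $\mathcal E(\mathcal V)$. The weights $q_\nu\rho^{-2\nu}$ sum to one, and the left side of (A2) does not depend on $\nu$. Hence
$$|c(m)|\le2\|w_m\|^2\|G\|,\qquad G=\sum_{\nu\in\mathcal V}q_\nu(T_0/\rho)^\nu K(T_0^*/\rho)^\nu .\tag{A3}$$

Since $K$ need not commute with $T_0$, we separate the two sides of $K$ by interpolation. Let $k=|\mathcal V|$, and choose $z_1,\dots,z_k\in S$ to maximize $|\det(z_i^\nu)_{i\le k,\,\nu\in\mathcal V}|$. The maximum is positive because monomials are linearly independent on $[0,1]$. Let $\ell_1,\dots,\ell_k$ be the Lagrange basis of $\operatorname{span}\{z^\nu:\nu\in\mathcal V\}$ at these points. Cramer's rule and maximality give $|\ell_i|\le1$ on $S$.

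Interpolation in $z$ gives the polynomial identity $Q(zz')=\sum_i\ell_i(z)Q(z_iz')$. Comparing coefficients,
$$G=\sum_{i=1}^k\ell_i(T_0/\rho)\,K\,Q(z_iT_0^*/\rho).$$
Assumption 3(iii) also holds for $T_0^*$, because $S$ is closed under conjugation. Moreover, $z_iS\subset S$. Each summand therefore has norm at most $C^2\mathcal E(\mathcal V)$. Combining this with (A1), (A3) and Assumption 3(ii) proves part (1).

*Part (2).* Write $\mathcal E=\mathcal E(\mathcal V)$, and consider the compact set
$$\mathcal C=\big\{(\operatorname{Re}(\omega z^\nu))_{\nu\in\mathcal V}:\ z\in S,\ |\omega|=1\big\}.$$
For any real vector $q$, with associated polynomial $Q$, the definition of $\mathcal E$ gives
$$\sum_{\nu\in\mathcal V}q_\nu\,\mathcal E\rho^{-2\nu}=\mathcal E\,Q(\rho^{-2})\le\max_S|Q|=\max_{y\in\mathcal C}q'y .$$
By the separation theorem, $(\mathcal E\rho^{-2\nu})_{\nu\in\mathcal V}$ lies in the convex hull of $\mathcal C$. So there are finitely many $z_i\in S$, unimodular numbers $\omega_i$, and weights $p_i\ge0$ summing to one, such that
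$$\sum_ip_i\operatorname{Re}(\omega_iz_i^\nu)=\mathcal E\rho^{-2\nu},\qquad\nu\in\mathcal V.\tag{A4}$$

Take independent stationary autoregressions
$$W_{t+1}=\rho W_t+\sqrt{1-\rho^2}\,\zeta_{t+1},\qquad Z_{i,t+1}=\rho z_iZ_{i,t}+\sqrt{1-\rho^2|z_i|^2}\,\zeta_{i,t+1}.$$
Here $\zeta_t$ is standard normal, and $\zeta_{i,t}$ has independent standard normal real and imaginary parts. Let $M_t,\xi_t,\varepsilon_t$ be further independent sequences of iid standard normal variables. With $\tau^2=\mathcal E/2$, set
$$Y_t=W_t+\sum_i\sqrt{p_i}\operatorname{Re}Z_{i,t},\qquad A_t=W_t+\tau\xi_t,$$
$$V_t=\sum_i\sqrt{p_i}\operatorname{Re}(\bar\omega_iZ_{i,t})+\tau\xi_t+\varepsilon_t,\qquad B_t=I\{V_t>0\},$$
and let $Y_{t,\nu}(0)=Y_{t,\nu}(1)=Y_{t+\nu}$.

We have $\operatorname{Var}(Y_t)=2$, $\operatorname{Cov}(A_t,V_t)=\mathcal E/2$ and $\operatorname{Cov}(A_t,Y_{t+\nu})=\rho^\nu$. For $\nu\in\mathcal V$, (A4) gives
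$$\operatorname{Cov}(V_t,Y_{t+\nu})=\rho^\nu\sum_ip_i\operatorname{Re}(\omega_iz_i^\nu)=\mathcal E\rho^{-\nu}.$$
This is nonzero, so CI fails. It also follows that
$$\operatorname{Cov}(A_t,V_t\mid Y_{t+\nu})=\mathcal E/2-\rho^\nu\cdot\mathcal E\rho^{-\nu}/2=0.$$
By joint normality, every horizon in $\mathcal V$ is valid.

Since $\tau^2\le1/2$, the correlation of $A_t$ and $V_t$ satisfies
$$r=\tau^2\{(1+\tau^2)(2+\tau^2)\}^{-1/2}\ge\mathcal E/4.$$
The formula for normal orthant probabilities gives
$$\Delta=E\{\operatorname{sign}(A_t)(B_t-1/2)\}=\frac{\arcsin r}{\pi}\ge\frac{\mathcal E}{13}.$$

It remains to check the assumptions. A stable Gaussian VAR is absolutely regular, which gives Assumption 1. The shock $\varepsilon_t$ gives Assumption 2. The state $X_\nu=(W_{t+\nu},(Z_{i,t+\nu})_i)$ satisfies Assumption 3(i) and (ii) with $w_M=1$.

Products of real Hermite polynomials in $W$ and complex Hermite polynomials in the $Z_i$ form an orthogonal eigenbasis for $T$. The eigenvalue of each nonconstant basis element is a nonempty product of the numbers $\rho$, $\rho z_i$ and $\rho\bar z_i$. It lies in $\rho S$, because $\rho\in S$ and $S$ is a shape. Thus Assumption 3(iii) holds with $C=1$.

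*Part (3).* If $Q$ has degree at most $H$, the maximum principle for $Q/\Phi^H$ outside $S$ gives $|Q(\rho^{-2})|\le R^H\max_S|Q|$. This is the lower bound.

Let $\mathcal F_H$ be the Faber polynomial of $S$, that is, the polynomial part of $\Phi^H$ at infinity. Its coefficients are real by symmetry. For convex $S$, Kövari and Pommerenke (1967) proved that $|\mathcal F_H-\Phi^H|\le1$ outside $S$; see also the proof of lemma 1 in Beckermann and Crouzeix (2013). For a segment and $H\ge1$, the difference is exactly $\Phi^{-H}$.

It follows that $\max_S|\mathcal F_H|\le2$ and $|\mathcal F_H(\rho^{-2})|\ge R^H-1$. Therefore
$$\mathcal E(\mathcal V)\le\min\{1,2/(R^H-1)\}\le3R^{-H}.\qquad■$$

### A.3 Proof of Corollary 1

In part (1), the statistic has mean $\sqrt N\Delta\ge N^{\epsilon/2}/13$. Its summands are functions, bounded by $1/2$, of the chain $(W_t,(Z_{i,t})_i,\xi_t,\varepsilon_t)$. The transition operator of this chain has norm at most $\rho$ on mean-zero functions. The variance of the statistic is therefore at most $(1+\rho)/\{4(1-\rho)\}$, and Chebyshev's inequality applies.

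Part (2) follows from $\Delta\le3C^2D(H_N+1)R^{-H_N}$.

In part (3), the same bound gives $N\Delta\to0$. At each date, use $(A_t,M_t,B_t)$ and an independent uniform variable to draw $B_t^*$ from a maximal coupling of $P(B_t\in\cdot\mid M_t,A_t)$ and $P(B_t\in\cdot\mid M_t)$. Then $A_t\perp\!\!\!\perp B_t^*\mid M_t$, and
$$P(B_t^*\ne B_t\text{ for some }1\le t\le N)\le N(J+1)\Delta/2.$$
The process $(Y_t,M_t,B_t^*,A_t)$ is a date-by-date function of the data and an independent iid sequence. It is therefore stationary, and its mixing coefficients are no larger than those of the data. ■

### A.4 Proof of Theorem 3

Write $X_t=E(X_t\mid M)+\Omega^{1/2}\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $M$. If $\Omega$ is singular, complete $\xi$ with independent noise. Conditioning on $(\mathcal Y_\nu,M)$ is then the same as conditioning on $(Z_\nu,M)$, where
$$Z_\nu=h_\nu'\xi+(1-\|h_\nu\|^2)^{1/2}e_\nu$$
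and $e_\nu$ is standard normal and independent of $(A,B,M,\xi)$.

**Lemma 1.** *For almost every $m$, there is an even function $\Psi$ on the closed unit ball of $\mathbb C^d$, holomorphic in the interior, such that $|\Psi(h)|\le\|h\|^2$ and $\Psi(h_\nu)=c(m)$ at every valid horizon.*

*Proof.* Let $f_k$ and $g_k$ be the coefficients of $E(\alpha\mid\xi,M=m)$ and $E(\theta\mid\xi,M=m)$ in the orthonormal Hermite basis $\mathsf H_k$, where $k$ is a multi-index. Both sequences have $\ell^2$ norm at most one. The Hermite generating function gives
$$E\{\mathsf H_n(Z_\nu)\mid\xi\}=\sum_{|k|=n}\sqrt{n!/k!}\;h_\nu^k\,\mathsf H_k(\xi).$$
Hence the $n$th Hermite coefficient of $E(\alpha\mid Z_\nu,M=m)$ is $F_n(h_\nu)$, where
$$F_n(h)=\sum_{|k|=n}\sqrt{n!/k!}\,f_kh^k,\qquad|F_n(h)|\le\Big(\sum_{|k|=n}f_k^2\Big)^{1/2}\|h\|^n .$$
The bound follows from the Cauchy–Schwarz inequality and the multinomial theorem.

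Define $G_n$ from $(g_k)$ in the same way, and put $\Psi=\sum_{n\ge1}F_nG_n$. This function is even, and Cauchy–Schwarz gives $|\Psi(h)|\le\|h\|^2$. At a valid horizon, $c(m)$ is the covariance of $E(\alpha\mid Z_\nu,M=m)$ and $E(\theta\mid Z_\nu,M=m)$, which equals $\Psi(h_\nu)$. ■

*Part (1).* Let $u$ be a real unit vector on the line, and write $\Psi(su)=g(s^2)$. Then $g$ is holomorphic in the unit disc and $|g(z)|\le|z|$. Discard any horizon with $\|h_\nu\|=1$. If none remains, $|c(m)|\le1$ suffices.

Otherwise $c=c(m)$ satisfies $|c|<1$. The function $(c-g)/(1-cg)$ is bounded by one in the disc, vanishes at the distinct points $\|h_\nu\|^2$, and equals $c$ at the origin. Dividing by the Blaschke product with these zeros gives $|c|\le\prod_\nu\|h_\nu\|^2$. Now apply (A1).

*Part (2).* Choose $r_0>0$ such that $h(v)$ is holomorphic, with $\|h(v)\|<1$, on the complex ball $\|v\|<r_0$. By Cauchy's estimate, the homogeneous part of degree $i$ of $\Psi(h(v))$ is bounded by $(\|v\|/r_0)^i$.

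Fix $\lambda<1$ larger than the spectral radius of $F$. For large $H$ and all $\nu\ge H/2$, we have $\|v_\nu\|/r_0\le\lambda^{H/2}\le1/2$. Let $n=\lfloor(H/2)^{1/d}\rfloor$, and let $p$ be the Taylor polynomial of $\Psi\circ h$ of degree $n-1$. Then
$$|c(m)-p(v_\nu)|\le2\lambda^{nH/2},\qquad H/2\le\nu\le H.\tag{A5}$$

The polynomials of degree below $n$ without constant term form a space of dimension $k\le n^d\le H/2$, which contains $p$. Composition with $F'$ is a linear map on this space. Its eigenvalues are nonempty products of eigenvalues of $F$, so they have modulus at most $\lambda$. Its characteristic polynomial $\chi(z)=\sum_{i=0}^k\chi_iz^i$ therefore satisfies $|\chi(1)|\ge(1-\lambda)^k$ and $\sum_i|\chi_i|\le2^k$.

The Cayley–Hamilton theorem gives $\sum_i\chi_ip(v_{H-k+i})=0$. Combining this with (A5),
$$|c(m)|\le2\Big(\frac2{1-\lambda}\Big)^{H/2}\lambda^{nH/2}.$$
For large $H$, this is at most $\exp(-\kappa H^{1+1/d})$, with $\kappa>0$ independent of $m$, $A$ and $B$. Now apply (A1).

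*Part (3).* Let $k=|\mathcal V|$, and let $\varphi$ be the standard normal density. Let $\mathcal T$ be the algebra of real trigonometric polynomials with arbitrary real frequencies; it is dense in $L^2(\varphi)$. Let $\mathcal T_0$ consist of its members that are orthogonal in $L^2(\varphi)$ to all polynomials of degree below $k$.

**Lemma 2.** *For each $p\in\mathcal T_0$, there is a bounded function $f_p$ on $\mathbb R^d$ such that $E\{f_p(\xi)\mid Z_\nu\}=p(Z_\nu)$ for all $\nu\in\mathcal V$.*

*Proof.* By linearity, it suffices to obtain $p$ at one horizon $\nu$ and zero at the others. Rotate the coordinates so that $h_\nu=(r,0,\dots,0)'$ with $r>0$. Since $\xi_1$ given $Z_\nu$ is $\mathcal N(rZ_\nu,1-r^2)$, the conditional expectation of $e^{i\omega\xi_1/r}$ is a positive multiple of $e^{i\omega Z_\nu}$. So there is $\tilde p\in\mathcal T$ with $E\{\tilde p(\xi_1)\mid Z_\nu\}=p(Z_\nu)$. Moreover,
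$$E\{p(Z_\nu)\mathsf H_n(Z_\nu)\}=r^nE\{\tilde p(\xi_1)\mathsf H_n(\xi_1)\},$$
which shows that $\tilde p\in\mathcal T_0$.

A function that is $O(\varphi)$ and has integral zero has a primitive that is $O(\varphi)$, by the normal tail bound. If the first $n$ moments of the function vanish, then so do the first $n-1$ moments of this primitive. Integrating $k-1$ times, we obtain a smooth $\eta$ with $\eta^{(k-1)}=\tilde p\varphi$ and $\eta^{(i)}=O(\varphi)$ for $0\le i<k$.

For each $\mu\in\mathcal V\setminus\{\nu\}$, choose $y_\mu\perp h_\mu$ with first coordinate one. This is possible because $h_\mu$ is not proportional to $h_\nu$. Let $\chi$ be a smooth probability density on $\mathbb R^{d-1}$ with compact support, omitted if $d=1$. Define
$$f(x)=\frac{\prod_{\mu\ne\nu}(y_\mu\cdot\nabla)\,\{\eta(x_1)\chi(x_2,\dots,x_d)\}}{\varphi(x_1)\cdots\varphi(x_d)} .$$
This function is bounded. Integrating its numerator over $x_2,\dots,x_d$ leaves $\eta^{(k-1)}(x_1)$, so $E\{f(\xi)\mid\xi_1\}=\tilde p(\xi_1)$. The numerator integrates to zero on every line parallel to $y_\mu$, so $E\{f(\xi)\mid h_\mu'\xi\}=0$. Since each noise term is independent of $\xi$, the conditional expectation of $f(\xi)$ is $p(Z_\nu)$ given $Z_\nu$, and zero given $Z_\mu$. ■

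Take any nonzero $p\in\mathcal T_0$. It is entire, nonconstant and bounded on the real line, so it is not rational. The $2k$ functions $z^i$ and $z^ip(z)$, $0\le i<k$, are therefore linearly independent. Since $\mathcal T$ is dense, their inner products with an element of $\mathcal T$ can be prescribed freely. We can thus choose $q\in\mathcal T_0$ with $pq-1\in\mathcal T_0$.

For small $\delta>0$, generate $(A^\circ,B^\circ)\in\{-1,1\}^2$ from $\xi$ by independent randomization, with
$$P(A^\circ=s,B^\circ=s'\mid\xi)=\tfrac14\big[1+\delta sf_p(\xi)+\delta s'f_q(\xi)+\delta^2ss'\{1+f_{pq-1}(\xi)\}\big].$$
These probabilities are bounded away from zero. By Lemma 2, for every $\nu\in\mathcal V$,
$$P(A^\circ=s,B^\circ=s'\mid Z_\nu,M)=\tfrac14\{1+\delta sp(Z_\nu)\}\{1+\delta s'q(Z_\nu)\},$$
which is a product law. Given $M$ alone, the probability is $(1+\delta^2ss')/4$.

Let $B=(B^\circ+1)/2$, let $A$ be $A^\circ$ plus an independent uniform variable on $(0,1)$, and let the policy have no effect on the outcome. Then Assumptions 2 and 4 hold, every horizon in $\mathcal V$ is valid, and $\Delta=\delta^2/2>0$. ■
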